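# Online Deployment of Capable Agents in Diffusion Learning: Near-Minimum Price at a Constant Slowdown

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper considers diffusion learning over a network in which any agent can be upgraded, at a price, from a cheap update such as a gradient step to an expensive one such as a Newton step. We ask which agents to upgrade when the cost functions are unknown and upgrades cannot be undone. The combination matrix is fixed, known and irreducible. Cheap updates are nonexpansive, and expensive updates contract by a factor $\rho<1$. Both may be nonlinear, time-varying and different at every agent. The benchmark is the cheapest set of upgrades that halves, within $T$ iterations, the Perron-weighted distance between any two trajectories with common disturbances. We give a randomized rule that observes only the distances between two running copies of the network. Every window of $O(T/((1-\rho)\varepsilon)^2)$ iterations either halves their distance or triggers one upgrade, and the expected total price is at most $1+\varepsilon$ times that of the benchmark. The constant does not depend on the size, topology, dimension or conditioning. Convergence rates of the same order follow for time-invariant noiseless updates and, with an arbitrarily small additive price, for quadratic losses with independent streaming data. Without the slowdown, every rule with these observations loses a factor of order $\log(N/T)$ on some networks of $N$ agents.

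**INDEX TERMS** Competitive analysis, diffusion strategy, distributed optimization, heterogeneous networks, leader selection, Newton's method, online algorithms.

## I. INTRODUCTION

Diffusion strategies let agents learn by averaging the iterates of their neighbors and then taking a local step [2]. Nassralla, Akl and Dawy [1] studied hybrid networks in which some agents take cheap gradient steps while others run Newton-type methods. Their experiments suggest that a few well-chosen capable agents deliver most of the speed of a fully capable network, and they leave the trade-off between computation and communication for future work. Using this observation requires deciding which agents should be capable. The right choice depends on where the costs are flat, and the agents that cannot afford Hessians are the ones that cannot report this.

Existing analyses take the roles of the agents as given. Hybrid primal-dual methods converge under mixtures of gradient and Newton updates [3], [4], and the influence of informed agents on diffusion is studied in [5]. The choice of roles has mainly been studied as leader selection for linear consensus, where the rate is the smallest eigenvalue of a grounded Laplacian [6]. Maximizing it is NP-hard [7], although paths and rings can be solved exactly [8]. Submodular and convex methods treat this and related criteria [9], [10], [11], [12], including changing topologies [9]. In these selection problems the local dynamics are linear and known.

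A learning network has different, unknown dynamics at every agent, and each direction of the parameter space may be slow in a different part of the network. This suggests a covering problem, for which logarithmic losses are usual. They appear in actuator selection [13], online set cover [14] and online semidefinite covering [15]. We show that such a loss is also unavoidable here if the speed of the benchmark must be matched exactly.

The main contribution is that a constant slowdown removes this loss. For nonexpansive cheap updates, contractive expensive updates and a fixed combination matrix, a rule that never sees a cost function pays in expectation at most $1+\varepsilon$ times as much as a designer who knows all costs and future data. The network may be directed and the prices arbitrary. The result is a resource-augmentation guarantee in the sense of [16].

The proof draws on several earlier ideas. A slow trajectory must be visible from every good set of upgrades, in the spirit of the link between damping and observability [17]. Agents are valued by a random-walk capacity, as small absorbing sets are in [18], using the resolvent kernel that also appears in [19]. The upgrade distribution solves Gauss's variational problem [20], and purchases are charged to the optimum in expectation, as in [21]. The new step is that a single distribution, computed from the observed distances, pays for itself against every good set at once.

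Section II describes the model and the rule. Section III states the results, and Section IV discusses two cases. Section V concludes, and the appendices contain the proofs.

## II. PROBLEM FORMULATION

Consider $N$ agents with a known, irreducible, left-stochastic combination matrix $A=[a_{lk}]$. Let $p>0$ satisfy $Ap=p$ and $\mathbb 1^Tp=1$, and put $P=A^T$. We write $|\cdot|$ for the Euclidean norm. For $x=(x_1,\dots,x_N)$ with scalar or vector entries, let

$$\|x\|^2=\sum_{k=1}^N p_k|x_k|^2,\qquad (Px)_k=\sum_{l=1}^N a_{lk}x_l. \tag{1}$$

For doubly stochastic weights, $\|x\|^2$ is the usual network average. Jensen's inequality gives $\|Px\|\le\|x\|$.

Let $S$ be the set of capable agents. The iterates $\omega_{k,i}\in\mathbb R^M$ follow

$$\psi_{k,i-1}=\sum_l a_{lk}\omega_{l,i-1},\qquad
\omega_{k,i}=v_{k,i}+\begin{cases}F^+_{k,i}(\psi_{k,i-1}),&k\in S,\\ F^-_{k,i}(\psi_{k,i-1}),&k\notin S,\end{cases} \tag{2}$$

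where $v_{k,i}$ is a disturbance such as gradient noise. The maps $F^\pm_{k,i}$ are unknown to the deployment rule and do not depend on its random choices.

**Assumption 1 (Conditions on the Local Updates):** Every $F^-_{k,i}$ is $1$-Lipschitz, and every $F^+_{k,i}$ is $\rho$-Lipschitz for a known $\rho\in[0,1)$. ■

### A. AGENTS WITH LOW AND HIGH CAPABILITIES

A gradient step on a convex cost with $\delta_k$-Lipschitz gradient is $1$-Lipschitz for step-sizes $0\le\mu_k\le2/\delta_k$ [22]. The same holds for a stochastic gradient step when each sample loss has these properties.

The following updates qualify as $F^+$:

- A Newton step of size $\mu\in(0,1]$ on a strongly convex quadratic cost, with $\rho=1-\mu$.
- A step $\omega-Y\nabla J(\omega)$ with a fixed matrix $Y$ such that $I-Y\nabla^2J(\omega)$ has spectral norm at most $\rho$ for all $\omega$.
- On a smooth strongly convex cost, an exact local solve ($\rho=0$), or a long proximal step or sufficiently many gradient steps ($\rho=1/2$).

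Newton and BFGS steps on general costs need not satisfy Assumption 1.

### B. HALVING TIME AND PRICE

The halving time $T(S)$ is the least integer $t\ge1$ such that

$$\|\omega'_{i+t}-\omega_{i+t}\|\le\tfrac12\|\omega'_i-\omega_i\| \tag{3}$$

for every $i$, every disturbance sequence, and every two trajectories of (2) driven by that sequence. It is infinite if no such $t$ exists. For affine updates the disturbances cancel, and (3) bounds the norm of the error-transition matrix. Each iteration uses one exchange with the neighbors, so $T(S)$ measures communication.

Upgrading agent $k$ has a price $c_k>0$, and $c(S)=\sum_{k\in S}c_k$ measures computation. Given a target $T$, a *benchmark* is any set $S^*$ with $T(S^*)\le T$.

These quantities concern speed. If the local minimizers differ, the limit of (2) generally depends on $S$, and we make no claim about that bias.

### C. MONITORING THE NETWORK

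Fix $\varepsilon\in(0,1]$ and set

$$\eta=(1-\rho)\varepsilon,\qquad q=\frac{\eta}{2^8T},\qquad n=\left\lceil\frac{2^{15}T}{\eta^2}\right\rceil. \tag{4}$$

In a *window*, two copies of (2) run for $n$ iterations with the same capable set, maps and disturbances. If the window starts at time $i$, the rule observes only

$$e_t(k)=|\omega'_{k,i+t}-\omega_{k,i+t}|,\qquad 0\le t\le n. \tag{5}$$

The window *stalls* if $\|e_n\|>\frac12\|e_0\|$.

### D. THE DEPLOYMENT RULE

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$. Let $\zeta$ be independent of it, with $\Pr(\zeta=j)=q(1-q)^j$ for $j\ge0$. Write $\tau_S=\inf\{j\ge0:X_j\in S\}$ and $\tau_k=\tau_{\{k\}}$. A subscript on $\Pr$ or $\mathbf E$ gives the initial state or law. Define

$$K_S(k,l)=\Pr\nolimits_k(X_\zeta=l,\ \tau_S>\zeta),\qquad K=K_\emptyset. \tag{6}$$

On the agents outside $S$, this matrix equals $q(I-(1-q)P_{S^c})^{-1}$, where $P_{S^c}$ is the principal submatrix of $P$. Its other entries vanish. Put

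$$\sigma_k=\sum_lK_S(k,l),\qquad \sigma'_k=\frac1{p_k}\sum_lp_lK_S(l,k). \tag{7}$$

Both lie in $[0,1]$, since $K_S\le K$ entrywise, $K\mathbb 1=\mathbb 1$ and $p^TK=p^T$. For $k,l\notin S$, define

$$r_k=\Pr\nolimits_p(\tau_k\le\zeta<\tau_S)=\frac{p_k\sigma_k\sigma'_k}{K_S(k,k)},\qquad
\Gamma(k,l)=\frac12\left[\frac{K_S(k,l)}{p_l}+\frac{K_S(l,k)}{p_k}\right]. \tag{8}$$

The second formula for $r_k$ follows by splitting the walk at its first visit to $k$. We call $r_k>0$ the *reach* of agent $k$. It is the probability that the walk meets $k$ and no capable agent. The matrix $\Gamma$ measures how well one agent can stand in for another. It is positive definite, as shown in Appendix B.

The rule starts from $S=\emptyset$. After each stalled window it performs four steps.

1. Summarize the window by
$$f_k=\Big(\sum_{t=0}^nt^2e_t(k)^2\Big)^{1/2},\qquad \phi_k=\Big(\sum_{t=0}^ne_t(k)^2\Big)^{1/2}. \tag{9}$$
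2. Compute
$$g=P(f+\phi/q),\qquad u=K_Sg,\qquad b_k=r_ku_k^2/c_k\quad(k\notin S). \tag{10}$$
3. Over the agents outside $S$, solve
$$\xi=\operatorname*{argmin}_{\xi\ge0}\ \tfrac12\xi^T\Gamma\xi-b^T\xi. \tag{11}$$
4. Draw one agent $k\notin S$ with probability proportional to $\xi_k/r_k$, and add it to $S$ permanently.

We denote the final set by $S_\infty$.

### E. COMPUTATIONAL COMPLEXITY

An upgrade requires one matrix inversion and one convex quadratic program, both of size at most $N$. Neither involves the dimension $M$.

Suppose the weights are reversible, that is, $p_kP(k,l)=p_lP(l,k)$. This includes the uniform, relative-degree and Metropolis rules of [1] on undirected graphs. Then Steps 2 and 3 reduce to scalar exchanges between neighbors. The vectors $u$, $\sigma$ and $h$ vanish on $S$ and satisfy, outside $S$,

$$u=qg+(1-q)Pu,\qquad \sigma=q\mathbb 1+(1-q)P\sigma,\qquad h=\max\{b,(1-q)Ph\}. \tag{12}$$

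Each right-hand side is a contraction with factor $1-q$, and $\xi_k=p_k(h-(1-q)Ph)_k/q$. One may also replace $r_k$ by $p_k\sigma_k/K(k,k)$, which needs only constants computed once from $A$. Appendix B justifies these statements. The stall test and the final draw remain network-wide scalar operations. The analysis assumes that the steps are computed exactly.

## III. PERFORMANCE ANALYSIS

We first bound the price of the rule. We then convert its guarantee for the monitored copies into rates for the learning process, and finally show that a slowdown is necessary.

### A. PRICE AND RATE OF CONVERGENCE

#### 1) THEOREM 1: PRICE OF ONLINE DEPLOYMENT

Let **Assumption 1** hold. Run the rule on any finite or infinite sequence of windows, whose initial states and disturbances may depend on its earlier draws. Then the rule is well defined, and each window either halves the distance between the copies or causes exactly one upgrade. For every $S^*$ with $T(S^*)\le T$,

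$$\mathbf E\,c(S_\infty)\le(1+\varepsilon)\,c(S^*). \tag{13}$$

In particular, with unit prices the expected number of stalled windows in the entire run is at most $(1+\varepsilon)|S^*|$.

*Proof:* See Appendices A and B.

The proof uses (3) for $S^*$ only inside stalled windows, and only around the trajectory of the first copy. It also allows the agents of $S^*$ to use any $1$-Lipschitz maps. Thus (13) still holds when the benchmark has exact local solvers and our capable agents merely contract by $\rho$.

#### 2) THEOREM 2: CONVERGENCE WITH EXACT UPDATES

Let **Assumption 1** hold with time-invariant maps and no disturbances. Take the second copy to be the first one advanced by one iteration, so that $e_t(k)=|\omega_{k,i+t+1}-\omega_{k,i+t}|$. Then (13) holds, and the iterates converge to a fixed point $\omega_\infty$ of the final recursion:

$$\|\omega_i-\omega_\infty\|=O(2^{-i/n}), \tag{14}$$

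with a constant that depends on the run.

Suppose also that $F_k^-$ is a gradient step with $0<\mu_k<2/\delta_k$ on a convex cost $J_k$ with $\delta_k$-Lipschitz gradient. If the costs have exactly one common minimizer $\omega^o$, and $F_k^+(\omega^o)=\omega^o$ for all $k$, then every agent converges to $\omega^o$.

*Proof:* See Appendix C.

Here no second copy is actually run. Each agent records only the lengths of its own steps.

#### 3) THEOREM 3: CONVERGENCE WITH STREAMING DATA

With random data, a good set may be fast only in the mean-square sense, so isolated stalls should be ignored. Fix $\beta\in(0,1)$ and put $L=\lceil2^{14}\eta^{-2}\ln(2/\beta)\rceil$. The *block rule* works as follows.

- Block $B=1,2,\dots$ consists of $BL$ consecutive windows with $S$ fixed. At its start, the second copy is reset to the first plus an independent uniform vector on the unit sphere of (1).
- If at least half of these windows stall, one upgrade is made at the end of the block. The vectors (9) of each stalled window are divided by its $\|e_0\|$ and combined, agent by agent, as a root sum of squares. Steps 2 to 4 are applied to the resulting $f$ and $\phi$.

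Assume that the maps are random and affine, independent across iterations, and satisfy **Assumption 1** almost surely. Let $S^*$ be any set under which the difference of two trajectories satisfies $\mathbf E\|x_{i+T}\|^2\le\frac14\|x_i\|^2$ for every $i$ and every deterministic $x_i$. Then the block rule satisfies

$$\mathbf E\,c(S_\infty)\le(1+\varepsilon)c(S^*)+\beta\sum_{k=1}^Nc_k. \tag{15}$$

Moreover, let $\mathcal B_{1:i}$ be the product of the error-transition matrices used in the first $i$ iterations. Almost surely,

$$\limsup_{i\to\infty}\frac1i\log_2\|\mathcal B_{1:i}\|\le-\frac1{2n}. \tag{16}$$

*Proof:* See Appendix D.

This covers stochastic gradient agents with quadratic losses and bounded regressors, for step-sizes as in Section II-A. The rule uses a single sample path and does not know the regressor covariances.

### B. LOWER BOUND

#### 1) THEOREM 4: NECESSITY OF A SLOWDOWN

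Let $T,d\ge1$ be integers and $N=2^{d+1}T$. Consider any randomized rule that knows the weights and prices, observes only (5), and makes at least one irrevocable upgrade whenever a window of length $T$ fails to halve the distance.

There are a network of $N$ agents and a sequence of windows for which one agent of price $1$ achieves halving time at most $T$, while the expected price of the rule is at least

$$1+\frac d2=\frac12\log_2\frac{2N}{T}. \tag{17}$$

The network has uniform weights, strongly convex quadratic costs on $\mathbb R^{d+1}$ with a common minimizer, gradient steps as $F^-$, and exact Newton steps as $F^+$.

*Proof:* See Appendix E.

## IV. CASE STUDIES

The following cases are analytical. No simulations are reported.

### A. UPGRADING THE AGENT WITH THE LARGEST DISTANCE

The most obvious rule upgrades the agent with the largest $e_n(k)$. It can lose a factor linear in $N$, even with a constant slowdown.

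Take $M=1$, unit prices and $P=\mathbb 1p^T$, with $p_1=1/2$ and the other entries equal. Let $F_k^+=0$, let $F_k^-$ be the identity for $k>1$, and let $F_1^-(\omega)=(1-\frac1{4n})\omega$. Then $T(\{1\})\le2$.

Start every window with difference $1$ at all agents. Agent 1 has a smaller final distance than the other ordinary agents, so the obvious rule passes it over. After $j$ upgrades of other agents,

$$\|e_n\|\ge p^Te_n=\Big(1-\frac1{8n}-\frac{j}{2(N-1)}\Big)^n\ge\frac78-\frac{jn}{2(N-1)}.$$

It therefore makes at least $3(N-1)/(4n)$ upgrades. By Theorem 1 with $T=2$, the proposed rule makes at most $1+\varepsilon$ in expectation.

### B. KNOWN QUADRATIC COSTS

Suppose the error-transition matrix $\mathcal B_S$ is known and time-invariant. Simulate each window from a top right singular vector of $\mathcal B_S^n$ in the norm (1). The first window that does not stall certifies $T(S)\le n$, and it occurs within $N+1$ windows. This gives an offline design satisfying (13), with no commutativity or similarity condition on the Hessians.

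## V. CONCLUSION

This work studied which agents of a diffusion network should run an expensive update. Under Assumption 1 and for a fixed known combination matrix, the choice can be made online from observed distances alone. The expected price is within $1+\varepsilon$ of that of a fully informed designer, at a slowdown depending only on $\varepsilon$ and $\rho$. Without a slowdown, a logarithmic loss is unavoidable. The constants in (4) are large and have not been optimized. Deterministic rules, time-varying combination matrices and local methods with memory remain to be studied.

## APPENDIX A
## ANALYSIS OF A STALLED WINDOW

Inequalities, squares and magnitudes of network vectors are taken agent by agent. Let $R$ be diagonal, with entries $\rho$ on $S$ and $1$ elsewhere.

Fix a window and count time from its start. Let $\psi$ belong to the first copy, and define

$$D^\pm_{k,t}(w)=F^\pm_{k,t}(\psi_{k,t-1}+w)-F^\pm_{k,t}(\psi_{k,t-1}).$$

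These maps vanish at $0$ and have the Lipschitz constants of Assumption 1. The difference $x_t=\omega'_t-\omega_t$ satisfies

$$x_{k,t}=D^\pm_{k,t}\big((Px_{t-1})_k\big), \tag{18}$$

with the plus sign on $S$. Hence $e_t\le RPe_{t-1}$, and $\|e_t\|$ is nonincreasing.

Fix a set $S^*$, and put $U=S\cup S^*$ and $\tau=\tau_U$. The *frozen recursion* is

$$z_{k,t}=0\quad(k\in U),\qquad z_{k,t}=D^-_{k,t}\big((Pz_{t-1})_k\big)\quad(k\notin U). \tag{19}$$

Its norm is also nonincreasing. Let $z^m$ start from $z^m_m=x_m$ and follow (19) for $t>m$. Define

$$Z_j=\Big(\sum_{m=0}^{n-j}m^2|z^m_{m+j}|^2\Big)^{1/2},\qquad Z=\sum_{j\ge0}q(1-q)^jZ_j, \tag{20}$$

where $Z_j=0$ for $j>n$. Also put $(Hf)_k=\mathbf E_k[f(X_\tau);\tau\le\zeta]$.

We use the following fact, obtained by induction on $j$. If nonnegative vectors satisfy $d_t\le Pd_{t-1}$ outside $U$ for $m<t\le m+j$, then

$$d_{m+j}(k)\le\mathbf E_k[d_{m+j-\tau}(X_\tau);\tau<j]+\mathbf E_k[d_m(X_j);\tau\ge j]. \tag{21}$$

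**Lemma 1 (Profile of a Stall):** In a stalled window, $f\ne0$ and

$$f\le RP(f+\phi),\qquad \|\phi\|\le\frac4n\|f\|, \tag{22}$$

$$f\le\phi/q+Z+Hf. \tag{23}$$

*Proof:* For $t\ge1$ we have $te_t\le RP\big((t-1)e_{t-1}+e_{t-1}\big)$. Taking the Euclidean norm over $t$ and applying Minkowski's inequality gives the first part of (22).

Put $\Sigma=\sum_{t=0}^nt^2\ge n^2(n+1)/3$. In a stalled window $\|e_t\|>\frac12\|e_0\|>0$ for all $t$. Therefore

$$\|f\|^2\ge\tfrac14\Sigma\|e_0\|^2,\qquad \|\phi\|^2\le(n+1)\|e_0\|^2, \tag{24}$$

which gives the second part.

For $j\le t\le n$, apply (21) to $|x-z^{t-j}|$ from time $t-j$. This vector is zero initially and equals $e$ on $U$ afterwards. Thus

$$e_t(k)\le|z^{t-j}_{k,t}|+\mathbf E_k[e_{t-\tau}(X_\tau);\tau<j].$$

Multiply by $t-j$ and use $t-j\le t-\tau$ to obtain

$$te_t(k)\le je_t(k)+(t-j)|z^{t-j}_{k,t}|+\mathbf E_k[(t-\tau)e_{t-\tau}(X_\tau);\tau<j].$$

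For $t<j$ we simply have $te_t\le je_t$. Minkowski's inequality over $t$ gives

$$f_k\le j\phi_k+Z_j(k)+\mathbf E_k[f(X_\tau);\tau<j].$$

Averaging over $j$ with the law of $\zeta$, whose mean is less than $1/q$, proves (23). ■

**Lemma 2 (Decay of the Frozen Recursion):** If $T(S^*)\le T$, every solution of (19) satisfies $\|z_{m+T}\|\le\frac34\|z_m\|$ within the window. Consequently,

$$\|Z\|\le4qT\|f\|. \tag{25}$$

*Proof:* Let $y$ start from $y_m=z_m$ and follow (18) with the plus sign on $S^*$. Choose disturbances that make the first copy $\omega$ a trajectory of the network with capable set $S^*$. Then $\omega+y$ is a trajectory with the same disturbances. Hence $\|y_{m+T}\|\le\frac12\|z_m\|$.

Put $w=|z_m|$. Applying (21) to $|z|$ gives

$$|z_{k,m+T}|\le\mathbf E_k[w(X_T);\tau\ge T].$$

Next apply (21) to $|z-y|$. It vanishes at time $m$, and on $U$ it equals $|y_t|\le P^{t-m}w$ for $t>m$. The Markov property gives

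$$|z_{k,m+T}|\le|y_{k,m+T}|+\mathbf E_k[w(X_T);\tau<T].$$

Adding the two bounds yields

$$2|z_{k,m+T}|\le|y_{k,m+T}|+\mathbf E_k[w(X_T)]. \tag{26}$$

The last term has network norm at most $\|w\|$, which proves the factor $3/4$.

It follows that $\|Z_j\|\le(3/4)^{\lfloor j/T\rfloor}\|f\|$. Since $\sum_{j\ge0}(3/4)^{\lfloor j/T\rfloor}=4T$, we obtain (25). ■

## APPENDIX B
## PRICE OF ONLINE DEPLOYMENT

Let $\Pi=\operatorname{diag}(p)$, with all matrices restricted to the agents outside $S$. For a vector $w$ supported there,

$$w^T\Pi K_S^{-1}w=\frac{\|w\|^2-(1-q)w^T\Pi Pw}{q}\ge\|w\|^2.$$

Thus $\frac12(\Pi K_S^{-1}+K_S^{-T}\Pi)\succeq\Pi$. Multiplying on the left by $K_S\Pi^{-1}$ and on the right by its transpose gives

$$\Gamma\succeq K_S\Pi^{-1}K_S^T\succ0. \tag{27}$$

Problem (11) therefore has a unique solution, characterized by

$$\xi\ge0,\qquad \Gamma\xi\ge b,\qquad (\Gamma\xi)_k=b_k\ \text{ whenever }\xi_k>0. \tag{28}$$

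Using the quantities (7) for the current set $S$, define the potential

$$\Phi(S)=\sum_{s\in S^*}c_s\,\frac{\sigma_s+\sigma'_s}{2}. \tag{29}$$

It is nonnegative, and $\Phi(\emptyset)=c(S^*)$.

**Lemma 3 (One Upgrade):** Let nonnegative vectors $f\ne0$ and $\phi$ satisfy (22). Then Steps 2 to 4 are well defined. If (23) also holds with $\|Z\|\le16qT\|f\|$, the drawn agent $k$ satisfies

$$\mathbf E\,c_k\le(1+\varepsilon)\,\mathbf E\big[\Phi(S)-\Phi(S\cup\{k\})\big]. \tag{30}$$

*Proof:* **The draw is well defined.** By (4) and (22),

$$\|\phi\|/q\le\frac{\eta}{32}\|f\|,\qquad \|g\|\le\Big(1+\frac\eta{32}\Big)\|f\|. \tag{31}$$

The first part of (22) can be written as $f\le R\big(qg+(1-q)Pf\big)$. Iterating gives

$$f_k\le\mathbf E_k\Big[g(X_\zeta)\prod_{t=0}^\zeta R(X_t,X_t)\Big].$$

The product is $1$ if the walk avoids $S$, and at most $\rho$ otherwise. Hence

$$f\le\rho Kg+(1-\rho)u. \tag{32}$$

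Since $\rho\|Kg\|\le\rho(1+\eta/32)\|f\|<\|f\|$, we have $u\ne0$. Some agent therefore lies outside $S$, and $b\ne0$. By (28), $\xi\ne0$.

**The stall is visible from the benchmark.** Put

$$\nu_s=\Pr\nolimits_p(\tau\le\zeta,\ X_\tau=s),\qquad \|w\|_\nu^2=\sum_s\nu_sw_s^2.$$

Jensen's inequality gives $\|Hf\|\le\|f\|_\nu$. Since $16qT=\eta/16$, relations (23) and (31) imply

$$\|f\|_\nu\ge(1-3\eta/32)\|f\|\ge(1-\eta/8)\|g\|. \tag{33}$$

The strong Markov property, the lack of memory of $\zeta$, and stationarity give

$$\sum_s\nu_s\big(K(g^2)\big)_s=\mathbf E_p[g(X_\zeta)^2;\tau\le\zeta]\le\|g\|^2. \tag{34}$$

In particular $\|Kg\|_\nu\le\|g\|$. Combining this with (32), (33) and $\eta=(1-\rho)\varepsilon$, we get

$$\|u\|_\nu\ge(1-\varepsilon/8)\|g\|. \tag{35}$$

By the Cauchy–Schwarz inequality, $u_s^2\le\sigma_s\big(K(g^2)\big)_s$. A second application, together with (34), gives

$$\|u\|_\nu^2\le\sum_s\nu_su_s\sqrt{\sigma_s\big(K(g^2)\big)_s}\le\Big(\sum_s\nu_s\sigma_su_s^2\Big)^{1/2}\|g\|.$$

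Only $s\in S^*\setminus S$ contribute, because $\nu$ is supported on $U$ and $u$ vanishes on $S$. For such $s$,

$$r_s\ge\nu_s\sigma_s. \tag{36}$$

Indeed, the right side is the probability that the walk first enters $U$ at $s$ by time $\zeta$ and then avoids $S$ until $\zeta$. Using (35), we conclude that

$$\sum_{s\in S^*\setminus S}r_su_s^2\ge(1-\varepsilon/8)^4\|g\|^2\ge\frac{\|g\|^2}{1+\varepsilon}. \tag{37}$$

**The expected price is small.** Let $Q$ be the support of $\xi$. For $k\in Q$ we have $b_k\ge\Gamma(k,k)\xi_k>0$. Put $\Lambda=\operatorname{diag}(\xi_k/b_k)_{k\in Q}$. By (28),

$$\Gamma_{QQ}\Lambda\,b_Q=b_Q.$$

The nonnegative matrix $\Gamma_{QQ}\Lambda$ has a positive eigenvector with eigenvalue $1$, so its spectral radius is $1$. It is similar to the symmetric matrix $\Lambda^{1/2}\Gamma_{QQ}\Lambda^{1/2}$, whose eigenvalues are therefore at most $1$. This is the Schur test.

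By (27), the matrix $\Lambda^{1/2}(K_S)_{Q,S^c}\Pi^{-1/2}$ has spectral norm at most $1$. Applying it to $\Pi^{1/2}g_{S^c}$ and using (10) gives

$$\sum_k\frac{\xi_k}{r_k}\,c_k=\sum_{k\in Q}\frac{\xi_k}{b_k}\,u_k^2\le\|g\|^2. \tag{38}$$

**The expected progress is large.** Splitting a walk at its first visit to $k\notin S$ gives

$$K_S(s,l)-K_{S\cup\{k\}}(s,l)=\frac{K_S(s,k)K_S(k,l)}{K_S(k,k)}.$$

For $s\notin S$, adding $k$ therefore lowers $(\sigma_s+\sigma'_s)/2$ by

$$\frac{p_k}{2K_S(k,k)}\left[\sigma_k\frac{K_S(s,k)}{p_k}+\sigma'_k\frac{K_S(k,s)}{p_s}\right]\ge r_k\Gamma(s,k), \tag{39}$$

because both $\sigma_k$ and $\sigma'_k$ are at least $\sigma_k\sigma'_k$. By (28) and (37),

$$\sum_k\frac{\xi_k}{r_k}\big[\Phi(S)-\Phi(S\cup\{k\})\big]
\ge\sum_{s\in S^*\setminus S}c_s(\Gamma\xi)_s
\ge\sum_{s\in S^*\setminus S}r_su_s^2
\ge\frac{\|g\|^2}{1+\varepsilon}. \tag{40}$$

Dividing (38) and (40) by $\sum_k\xi_k/r_k$ proves (30). ■

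*Proof of Theorem 1:* By Lemmas 1 and 2, Lemma 3 applies at every stall, conditionally on everything preceding the draw. Hence

$$c(S)+(1+\varepsilon)\Phi(S) \tag{41}$$

is a bounded supermartingale over the windows. It starts at $(1+\varepsilon)c(S^*)$, and $\Phi\ge0$. This proves (13). ■

For reversible weights, $\sigma'=\sigma$ and $\Gamma=K_S\Pi^{-1}$. With $h=\Gamma\xi$, we have $\xi=\Pi(h-(1-q)Ph)/q$ outside $S$, so (28) is the last equation of (12). The proof above uses $r_k$ only through (10), Step 4, (36) and (39). Inequality (36) holds for $p_k\sigma_k/K(k,k)$ because $p_k/K(k,k)=\Pr_p(\tau_k\le\zeta)\ge\nu_k$. Inequality (39) holds for it because $\sigma'=\sigma$ and $K_S(k,k)\le K(k,k)$.

## APPENDIX C
## CONVERGENCE WITH EXACT UPDATES

A window starting at time $i$ uses $\omega_i,\dots,\omega_{i+n+1}$, with the same set $S$ in all these steps. Since the maps are time-invariant, $(\omega_{i+t})_t$ and $(\omega_{i+t+1})_t$ are two trajectories of the same recursion. Theorem 1 therefore applies.

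After a stall, the next window starts at $i+n+1$ with the enlarged set. Otherwise it starts at $i+n$. After the last upgrade, $\|\omega_{i+1}-\omega_i\|$ is nonincreasing and halves in every window. Summing these increments proves convergence and (14). The limit is a fixed point by continuity.

Under the additional hypotheses, put $d_k=|\omega_{k,\infty}-\omega^o|$. Then $d\le RPd\le Pd$. Since $p^TPd=p^Td$, both inequalities are equalities. Irreducibility makes $d$ constant, and $d=0$ if $S_\infty\ne\emptyset$.

If $S_\infty=\emptyset$, put $\psi=P\omega_\infty$. Cocoercivity of the gradient [22] gives

$$d_k^2\le|\psi_k-\omega^o|^2-\mu_k(2/\delta_k-\mu_k)|\nabla J_k(\psi_k)|^2.$$

Also $|\psi_k-\omega^o|\le(Pd)_k=d_k$, so $\nabla J_k(\psi_k)=0$ for all $k$. Hence $\omega_\infty=P\omega_\infty$. The agents agree on a common minimizer, which must be $\omega^o$. ■

## APPENDIX D
## CONVERGENCE WITH STREAMING DATA

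For affine maps, $D^\pm_{k,t}$ is the linear part of $F^\pm_{k,t}$ and is independent of the past. Lemma 1 and (26) hold on every sample path. Taking conditional root mean squares in (26) gives

$$\mathbf E\big[\|z_{m+T}\|^2\mid\text{history up to }m\big]\le(3/4)^2\|z_m\|^2.$$

For every window, stalled or not, put $Y=\|Z\|^2/(\Sigma\|e_0\|^2)$, with $Y=0$ if $e_0=0$. Then $0\le Y\le1$, and $Y$ is determined by the end of the window. Conditionally on the history at its start,

$$\mathbf E\|Z_j\|^2\le(3/4)^{2\lfloor j/T\rfloor}\Sigma\|e_0\|^2.$$

By Minkowski's inequality, the conditional mean of $Y$ is at most $\alpha=(4qT)^2=2^{-12}\eta^2$.

Call block $B$ *bad* if its values of $Y$ sum to more than $2\alpha BL$. Since $2^Y\le1+Y$, successive conditioning and Markov's inequality give

$$\Pr(\text{block }B\text{ is bad})\le(e/4)^{\alpha BL}\le e^{-\alpha BL/4}\le(\beta/2)^B.$$

The probability that some block is bad is therefore at most $\beta$.

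Consider a block that causes an upgrade. Normalize and combine the vectors $Z$ of its stalled windows in the same way as $f$ and $\phi$. Minkowski's inequality preserves (22) and (23), so the draw is well defined. By (24), the combined vector satisfies $\|f\|^2\ge BL\Sigma/8$. If the block is not bad, then

$$\|Z\|^2\le2\alpha BL\Sigma\le16\alpha\|f\|^2=(16qT)^2\|f\|^2,$$

and (30) applies.

Whether a block is bad is determined before its draw. Thus (41), stopped before the draw of the first bad block, is a supermartingale. If a bad block occurs, the final price is still at most $\sum_kc_k$. This proves (15).

Let $\mathcal G_B$ be the transition matrix across block $B$, and let $x$ be its random initial difference. Only finitely many blocks cause upgrades. In every other block, more than half of the windows halve the distance and none increases it, so $\|\mathcal G_Bx\|\le2^{-BL/2}$.

The vector $x$ is independent of $\mathcal G_B$. Its component along a top right singular vector has magnitude below $B^{-2}$ with probability at most $\sqrt{NM}\,B^{-2}$. By the Borel–Cantelli lemma, almost surely

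$$\|\mathcal G_B\|\le B^2\,2^{-BL/2}\quad\text{for all large }B.$$

The first $B$ blocks contain $nLB(B+1)/2$ iterations, while the polynomial factors contribute only $O(B\log B)$ to the logarithm of the product. A partial block has length $O(B)$ and norm at most $1$. This proves (16). ■

## APPENDIX E
## NECESSITY OF A SLOWDOWN

We embed the standard halving adversary for online covering. Let $a_{lk}=1/N$. Identify $2^d$ agents with the leaves of a binary tree and give them price $1$. Give all other agents price $N$.

Choose a leaf $s$ uniformly at random. For $0\le j\le d$, let $W_j$ be the set of leaves below its ancestor at depth $j$. Extend $W_j$ to a set $U_j$ of size $N-2^d+1$ by adding a fixed set of expensive agents. Define $\gamma>0$ by

$$\gamma^T\Big(1-\frac1{2T}\Big)^{T-1/2}=\frac12.$$

Since $(1-\frac1{2T})^T\ge\frac12$, we have $\gamma<1$. Put $C_{kj}=\gamma$ if $k\in U_j$ and $C_{kj}=0$ otherwise, and let

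$$J_k(\omega)=\frac12\sum_{j=0}^d(1-C_{kj})\,\omega(j)^2.$$

A unit gradient step multiplies coordinate $j$ by $C_{kj}$, and a Newton step returns $0$. The coordinates evolve separately. In coordinate $j$, the transition over $T$ iterations has norm

$$\gamma^T\big(|U_j\setminus S|/N\big)^{T-1/2},$$

attained when all agents have the same initial difference. This is at most $1/2$ exactly when $S$ meets $U_j$. Hence $T(\{s\})\le T$.

Keep the first copy at $0$. In phase $j=0,\dots,d$, present $N$ windows in which the second copy starts at the unit vector of coordinate $j$ at every agent. These observations reveal nothing about $s$ beyond $W_j$. The set $S_j$ held at the end of the phase must meet $U_j$.

We may assume that the rule never buys an expensive agent, since buying all the leaves instead is cheaper and prevents all later stalls. Thus $|S_j\cap W_j|\ge1$. For $j<d$, given the history through phase $j$, the set $W_{j+1}$ is equally likely to be either half of $W_j$. Therefore

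$$\mathbf E\,|S_j\cap(W_j\setminus W_{j+1})|\ge\tfrac12.$$

The sets $W_j\setminus W_{j+1}$ are disjoint and exclude $s$, which must also be bought. The expected price is at least $1+d/2$, so the same bound holds for some fixed $s$. ■
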